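# A SHORT PROOF OF THE OUTPUT-WIDTH RATES FOR SPECTRAL PROJECTORS UNDER WASSERSTEIN SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous factor with fewer than $N$ columns cannot reproduce every rank-$k$ orthogonal projector on $\mathbb R^N$. Anonymous (2026) measured the cost of this obstruction. For $L$-Lipschitz factors with $m$ columns, the optimal risk over a $\mathsf W_p$ ball of radius $\varepsilon$ with density cap $M$ is $\Theta(\min\{ML^{-r},L^{-r}+\varepsilon^{pr/(p+r)}\})$, where $r=m-k+1$. We give a shorter and more elementary proof of the full theorem. The adversary rotates at most $M$ nearby points at random and chooses one of them. Every candidate is Haar distributed, so the density cap holds automatically. This one coupling gives the nominal, unrestricted, capped and smooth-density lower bounds for all $1\le p\le\infty$. The geometric estimates on both sides become union bounds over finite nets, and the parity of a degree replaces characteristic classes. The constants are uniform over $L\ge1$, $\varepsilon\le1$, $M$ and $p$.

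## 1 INTRODUCTION

A model that predicts a $k$-dimensional eigenspace $x\subset\mathbb R^N$ can output a matrix $W(x)\in\mathbb R^{N\times m}$ and use $WW^\top$ in place of the orthogonal projector $P(x)$. If $x$ ranges over all $k$-planes and $m<N$, a continuous $W$ must fail somewhere. The quantitative question is how much probability the failure must carry, before and after a shift of the input law.

**Setting and rates.** Let $k\le m<N$ and $r=m-k+1$. Theorems 1 and 2 of Anonymous (2026), called the source paper below, give the optimal mean squared error of an $L$-Lipschitz factor in three settings:

$$
L^{-r},\qquad L^{-r}+\varepsilon^{pr/(p+r)},\qquad \min\{ML^{-r},\,L^{-r}+\varepsilon^{pr/(p+r)}\}.
$$

These correspond to Haar inputs, to a Wasserstein shift, and to a Wasserstein shift with density at most $M$. We prove every clause of both theorems and assume no lemma of the source paper.

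**Relation to earlier works.** The source paper contains the only earlier proof known to us. We keep three of its ideas: randomly rotated projective slices, the clipped polar factor with a normalizing correction, and Markov's inequality for the transport upper bound. Applying a topological obstruction on every rotated slice is an older device, called the Borsuk–Ulam–Crofton technique by Akopyan et al. (2016). The columns of an exact factor form a Parseval frame of a vector bundle, and Ballas et al. (2025) study when such frames exist.

Our other tools are also familiar. Choosing one of $n$ samples from a law multiplies its density by at most $n$, a basic feature of best-of-$n$ sampling and its soft variants (Beirami et al., 2024; Mayrink Verdun et al., 2025). Nets are a standard way to bound smallest singular values (Rudelson & Vershynin, 2009). Our Lemma 3 is a case of a classical Stiefel–Whitney computation. We prove it from the odd mapping theorem of Borsuk (1933), by making explicit the usual cancellation of a trivial summand of a bundle.

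**What becomes simpler.** The main saving is in the lower bounds, where one argument replaces four.

| Step | Source paper | This paper |
|---|---|---|
| Obstruction | Kernel bundle, Stiefel–Whitney classes, cohomology of $\mathbb{RP}^r$ | Parity of a degree |
| Nominal lower bound | Radial integration on slices | Proposition 5 |
| Unrestricted lower bound | Measurable choice of a defect, collapse of a ball | Proposition 5 |
| Capped lower bound | Annulus-to-ball coupling averaged over slices | Proposition 5 |
| Smooth densities | Mixture and convolution with slack in the radius | Proposition 5 |
| Small-ball estimate | Gaussian model, column distances, beta integrals | Union bound over a net |

## 2 APPROXIMATION AND ROBUSTNESS RATES

Fix $1\le k<N$. Give $X=\mathrm{Gr}(k,N)$ its Haar probability $\mu$, and let $d(x,y)$ be the Euclidean norm of the vector of principal angles. The nonzero singular values of $P(x)-P(y)$ are the sines of the nonzero principal angles, each taken twice. Hence

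$$
\|P(x)-P(y)\|_{\rm op}\le d(x,y),\qquad \|P(x)-P(y)\|_F\le\sqrt2\,d(x,y). \tag{1}
$$

A *factor* is a continuous map $W:X\to\mathbb R^{N\times m}$. Its error is

$$
h_W(x)=\|W(x)W(x)^\top-P(x)\|_{\rm op},
$$

and it is *exact* if $h_W\equiv0$. Lipschitz constants of factors refer to the Frobenius norm. The classes $\mathcal W_\le(L)$ and $\mathcal W_=(L)$ consist of the $L$-Lipschitz factors with $\|W(x)\|_F\le\sqrt k$ for all $x$, and with $\|W(x)\|_F=\sqrt k$ for all $x$, respectively. We write $\mathcal C(L)$ for either class. Constants implied by $\lesssim$ and $\asymp$ depend only on $N,k,m$.

**Theorem 1 (Nominal rate and width threshold).** *Let $k\le m<N$ and $r=m-k+1$. Then $\max_X h_W\ge1$ for every factor $W$, and for all $L\ge1$,*

$$
\inf_{W\in\mathcal C(L)}\int_X h_W^2\,d\mu\asymp L^{-r}.
$$

*Squared Frobenius loss has the same rate. Among all $m\ge1$, exact factors exist precisely for $m\ge N$, and in that case $\mathcal W_=(\sqrt2)$ contains one.*

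### 2.1 TRANSPORT AND DENSITY CAPS

For $1\le p\le\infty$, the distance $\mathsf W_p(\mu,\nu)$ is the least $L^p$ norm of $d(\xi,\xi')$ over couplings $\xi\sim\mu$, $\xi'\sim\nu$. The minimum is attained because $X$ is compact. For $1\le M\le\infty$, put

$$
\mathcal D^{(M)}_{p,\varepsilon}(W)=\sup\Big\{\int_X h_W^2\,d\nu:\ \mathsf W_p(\mu,\nu)\le\varepsilon,\ \ \nu\le M\mu\Big\}.
$$

When $M=\infty$ the second constraint is dropped, so singular laws are allowed. We call a probability measure *admissible* if it meets the constraints.

**Theorem 2 (Rates under Wasserstein shift).** *Let $k\le m<N$ and $r=m-k+1$. Put $a_p=pr/(p+r)$ for finite $p$, and $a_\infty=r$. For all $L\ge1$, $0\le\varepsilon\le1$, $1\le p\le\infty$ and $1\le M\le\infty$,*

$$
\inf_{W\in\mathcal C(L)}\mathcal D^{(M)}_{p,\varepsilon}(W)\asymp\min\{ML^{-r},\ L^{-r}+\varepsilon^{a_p}\}. \tag{2}
$$

*In particular, the rate without a cap is $L^{-r}+\varepsilon^{a_p}$. The rate is unchanged if $\nu$ must have a smooth strictly positive density, or if squared Frobenius loss is used. If instead $m\ge N$ and $L\ge\sqrt2$, the infimum is zero for all radii and caps.*

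**Proof idea.** Two numbers organize the argument. With the convention $r/\infty=0$, set

$$
\tau=\varepsilon^{1/(1+r/p)},\qquad \beta=\min\{M^{1/r},\,1+L\tau\}. \tag{3}
$$

Moving mass $\tau^r$ through distance $\tau$ costs exactly $\varepsilon$. Since $\tau^r=\varepsilon^{a_p}$, the right side of (2) has the order of

$$
(\beta/L)^r=\min\{ML^{-r},\,(L^{-1}+\tau)^r\}. \tag{4}
$$

Every rotation of a fixed $r$-dimensional grid of mesh about $1/L$ contains a point of large error. Split the grid into about $(L/\beta)^r$ blocks with $\lfloor\beta\rfloor$ points per side. Under a random rotation, some block contains a point of large error with probability $\gtrsim(\beta/L)^r$. The adversary moves from a fixed point of that block to a bad one. A block has at most $M$ points, which gives the cap, and diameter at most $\tau$, which controls the transport cost.

For the upper bound, a clipped polar factor is exact outside a set whose $\tau$-neighborhood has mass $\lesssim(L^{-1}+\tau)^r$. Appendices A and B give the complete proof.

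## 3 DISCUSSION AND LIMITATIONS

Some topology is unavoidable. For $k=1$ and $N=m+1$, a continuous odd map $f:S^m\to S^{m-1}$ would give the exact factor $W(\mathbb Rz)=zf(z)^\top$. Theorem 1 therefore implies the Borsuk–Ulam theorem. For a reader who knows characteristic classes, the source paper's obstruction argument is about as short as ours, and the gain at that step is in prerequisites.

Our lower bound needs no norm constraint on $W$, and its constant depends only on $r$. We do not optimize constants, and the source paper's radial integral gives a better one in the nominal case. Its results on other spectral families and its experiments are outside our scope.

## REFERENCES

Arseniy Akopyan, Alfredo Hubard, and Roman Karasev. Lower and upper bounds for the waists of different spaces. arXiv:1612.06926, 2016.

Anonymous. Output-width rates for spectral projector approximation under Wasserstein shift. Submitted to ICLR 2027, 2026.

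Samuel A. Ballas, Tom Needham, and Clayton Shonkwiler. On the existence of Parseval frames for vector bundles. *Transactions of the American Mathematical Society, Series B*, 12:395–416, 2025.

Ahmad Beirami, Alekh Agarwal, Jonathan Berant, Alexander D'Amour, Jacob Eisenstein, Chirag Nagpal, and Ananda Theertha Suresh. Theoretical guarantees on the best-of-n alignment policy. arXiv:2401.01879, 2024.

Karol Borsuk. Drei Sätze über die $n$-dimensionale euklidische Sphäre. *Fundamenta Mathematicae*, 20:177–190, 1933.

Allen Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

Claudio Mayrink Verdun, Alex Oesterling, Himabindu Lakkaraju, and Flavio P. Calmon. Soft best-of-n sampling for model alignment. arXiv:2505.03156, 2025.

Mark Rudelson and Roman Vershynin. Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 62(12):1707–1739, 2009.

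## A THE OBSTRUCTION

We use Borsuk's odd mapping theorem: *a continuous map $f:S^r\to S^r$ with $f(-z)=-f(z)$ has odd degree* (Hatcher, 2002, Proposition 2B.6).

**Lemma 3 (One odd map among even maps).** *Let $r,k\ge1$, and let $f_1,\dots,f_k:S^r\to\mathbb R^{r+k-1}$ be continuous, with $f_1$ odd and the others even. Then $f_1(z),\dots,f_k(z)$ are linearly dependent for some $z$.*

*Proof.* Suppose they are independent everywhere. We may assume they are smooth: approximate them uniformly by polynomial maps and take odd or even parts.

If $k=2$, normalizing $(1-t)f_1+tf_2$ gives a homotopy from an odd self-map of $S^r$ to an even one. The first has odd degree. The second has even degree, because the preimages of a regular value come in antipodal pairs. This is a contradiction. The case $k=1$ follows by applying the case $k=2$ to $(f_1,0)$ and the constant map $e_{r+1}$.

If $k\ge3$, the smooth map $u=f_k/|f_k|:S^r\to S^{r+k-2}$ misses some point $e$, since its target has larger dimension. Let $R(z)$ be the reflection in $(u(z)-e)^\perp$. It is continuous and even in $z$, and it sends $u(z)$ to $e$. The orthogonal projections of $Rf_1,\dots,Rf_{k-1}$ onto $e^\perp\cong\mathbb R^{r+k-2}$ are then independent everywhere and keep their parities. This contradicts the case $k-1$. $\square$

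From now on, unless stated otherwise, $k\le m<N$ and $r=m-k+1$. Regard $S^r$ as the unit sphere of $\operatorname{span}\{e_1,\dots,e_{r+1}\}\subset\mathbb R^N$. Since $r+k\le N$, we can define

$$
y(z)=\operatorname{span}\{z,e_{r+2},\dots,e_{r+k}\}\in X,\qquad z\in S^r.
$$

This map is even. Two of its values have at most one nonzero principal angle, so $d(y(z),y(z'))$ is at most the angle between $z$ and $z'$.

**Lemma 4 (A defect on every rotated slice).** *For every factor $W$ and every $g\in O(N)$, there is $z\in S^r$ such that $x=gy(z)$ satisfies $h_W(x)\ge1$. If $W$ is $L$-Lipschitz with $L\ge1$, then also $h_W(x')\ge1/4$ whenever $d(x,x')\le1/(2L)$.*

*Proof.* Apply Lemma 3 to the $\mathbb R^m$-valued maps

$$
f_1(z)=W(gy(z))^\top gz,\qquad f_i(z)=W(gy(z))^\top ge_{r+i}\quad(2\le i\le k).
$$

A linear dependence gives a unit vector $v\in x=gy(z)$ with $W(x)^\top v=0$. For every $x'\in X$,

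$$
h_W(x')\ge v^\top P(x')v-|W(x')^\top v|^2.
$$

The right side equals $1$ at $x'=x$. In the Lipschitz case, (1) bounds it below by $1-d(x,x')-L^2d(x,x')^2$, which is at least $1/4$ on the stated ball. $\square$

## B THE RATES: CONSTRUCTIONS AND PROOFS

Throughout, $L,\varepsilon,p,M$ are as in Theorem 2, and $\tau,\beta$ are given by (3). Probabilities involving $g$ refer to Haar measure on $O(N)$. For each fixed $y\in X$, the point $gy$ has law $\mu$.

### B.1 ALL LOWER BOUNDS FROM ONE COUPLING

**Proposition 5 (Choosing among nearby points).** *For every $L$-Lipschitz factor $W$, there is an admissible law $\nu$ with a smooth strictly positive density such that*

$$
\int_X h_W^2\,d\nu\ge\frac1{128}\Big(\frac{\beta}{32rL}\Big)^r.
$$

*Proof.* Put $K=\lceil2\pi rL\rceil$ and $b=\lfloor\beta\rfloor$. Then $1\le b\le1+L\le K\le8rL$ and $b\ge\beta/2$.

*The block.* Parametrize $S^r$ by spherical coordinates with angles $2\pi t_1,\dots,2\pi t_r$, and compose with $y$. This maps $[0,1]^r$ onto $y(S^r)$, with Lipschitz constant at most $2\pi r$ for the sup norm. Cut the cube into $K^r$ equal cubical cells, and call the images of their centers *grid points*. They form a $1/(2L)$-net of $y(S^r)$. By Lemma 4, every $g$ sends some grid point into $\{h_W\ge1/4\}$.

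Group the cells into $\lceil K/b\rceil^r$ blocks with at most $b$ cells along each axis. The number of blocks is at most $1/q$, where $q=(b/(2K))^r$. By the union bound, the grid points $y_1,\dots,y_n$ of some block satisfy

$$
\mathbb P\Big\{\max_j h_W(gy_j)\ge\tfrac14\Big\}\ge q. \tag{5}
$$

By (3), they also satisfy

$$
n\le b^r\le M,\qquad d(y_1,y_j)\le\frac{b-1}{L}\le\tau. \tag{6}
$$

*The coupling.* Choose a smooth $\chi:X\to[0,1]$ equal to $1$ on $\{h_W\ge1/4\}$ and to $0$ on $\{h_W\le1/8\}$. For $0<\lambda\le1$, define

$$
w_j(g)=\frac{\lambda\,\chi(gy_j)}{1+\sum_{i=1}^n\chi(gy_i)},\qquad 1\le j\le n.
$$

These weights sum to less than $1$. When $\lambda=1$, their sum is at least $1/2$ on the event in (5). We can therefore fix $\lambda$ so that $\mathbb E\sum_jw_j=q/2$.

Draw $g$ and start at $\xi=gy_1$, which has law $\mu$. Jump to $gy_j$ with probability $w_j(g)$, and stay with the remaining probability. The choice $j=1$ counts as a jump of length zero. Let $\xi'$ be the final position and $\nu$ its law.

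*Risk.* A jump occurs with probability $q/2$ and lands where $h_W>1/8$. Thus $\int h_W^2\,d\nu\ge q/128$, and $q\ge(\beta/(32rL))^r$.

*Cap.* The point $\xi'$ is always one of $gy_1,\dots,gy_n$. For every Borel set $A$,

$$
\nu(A)\le\sum_j\mathbb P\{gy_j\in A\}=n\mu(A),
$$

and $n\le M$ by (6).

*Transport.* If $b=1$, then $n=1$ and $\nu=\mu$. Otherwise $b/(2K)\le(b-1)/L\le\tau$, so $q\le\tau^r$. The displacement $d(\xi,\xi')$ is then at most $\tau$, and is nonzero with probability at most $\tau^r$. Hence $\mathsf W_p(\mu,\nu)\le\tau^{1+r/p}=\varepsilon$.

*Density.* For a smooth function $w$ on $O(N)$, the image of $w(g)\,dg$ under $g\mapsto gy_j$ has a smooth density. Its value at $gy_j$ is the average of $w(gg')$ over $g'$ in the stabilizer of $y_j$. The law $\nu$ is a sum of $n+1$ such images, with weights $w_1,\dots,w_n$ and $1-\sum_jw_j$. The last weight is strictly positive, so the density of $\nu$ is too. $\square$

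### B.2 A MATCHING FACTOR

Let $U=[e_1,\dots,e_m]\in\mathbb R^{N\times m}$. With singular values in decreasing order, set

$$
s(x)=\sigma_k(P(x)U)=\min\{|U^\top v|:\ v\in x,\ |v|=1\}.
$$

Singular values are $1$-Lipschitz in the operator norm, so $s$ is $1$-Lipschitz by (1).

**Lemma 6 (Small-ball estimate).** *For all $t>0$, we have $\mu\{s\le t\}\lesssim t^r$.*

*Proof.* We may assume $t\le1/4$. Fix $x_0\in X$ and a $t$-net $v_1,\dots,v_J$ in its unit sphere, with $J\lesssim t^{-(k-1)}$. If $s(gx_0)\le t$, then $|U^\top gv_j|\le2t$ for some $j$.

The vector $U^\top gv_j$ consists of $m<N$ coordinates of a uniform point of $S^{N-1}$. Its density is proportional to $(1-|z|^2)^{(N-m-2)/2}$, which is bounded on $|z|\le1/2$. Each of the $J$ events therefore has probability $\lesssim t^m$, and $Jt^m\lesssim t^r$. $\square$

The next construction is the source paper's clipped polar factor. We normalize it by one fixed smooth map.

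**Lemma 7 (Clipped factor).** *There are $\delta\asymp1/L$ and $W\in\mathcal W_=(L)$ such that $h_W=0$ on $\{s\ge\delta\}$.*

*Proof.* Take a singular value decomposition $P(x)U=\sum_{i=1}^k\sigma_iu_iv_i^\top$, where $u_1,\dots,u_k$ is an orthonormal basis of $x$. For $\delta>0$, put

$$
F(x)=\sum_{i=1}^k\min\{1,\sigma_i/\delta\}\,u_iv_i^\top.
$$

Whenever $\|B\|_{\rm op}\le1$,

$$
\langle PU/\delta-F,\,B-F\rangle_F=\sum_i(\sigma_i/\delta-1)_+\,(u_i^\top Bv_i-1)\le0.
$$

Thus $F(x)$ is the Frobenius-nearest point to $P(x)U/\delta$ in the operator-norm unit ball, and does not depend on the decomposition. Projection onto a closed convex set is $1$-Lipschitz, so $F$ is $(\sqrt2/\delta)$-Lipschitz by (1). On $\{s\ge\delta\}$ we have $FF^\top=P$ and $\|F\|_F^2=k$.

Since $u_i^\top Uv_i=\sigma_i\ge0$, all values of $F$ lie in the compact convex set

$$
H=\{A:\ \|A\|_F^2\le k,\ \langle A,U\rangle_F\ge0\}.
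$$

On $H$ define

$$
\Phi(A)=\sqrt k\,\frac{A+(k-\|A\|_F^2)U}{\|A+(k-\|A\|_F^2)U\|_F}.
$$

The numerator never vanishes on $H$. It equals $A$ if $\|A\|_F^2=k$, and otherwise it has positive inner product with $U$. So $\Phi$ is smooth near $H$, and hence $C_0$-Lipschitz on $H$ for some $C_0=C_0(N,k,m)\ge1$. It fixes each $A\in H$ with $\|A\|_F^2=k$. Take $\delta=\sqrt2\,C_0/L$ and $W=\Phi\circ F$. $\square$

### B.3 PROOF OF THE THEOREMS

*Proof of Theorem 2.* Proposition 5 and (4) give the lower bound, already over smooth strictly positive densities. It also holds for the Frobenius loss, which dominates $h_W^2$.

For the upper bound, take $W$ and $\delta$ from Lemma 7. This factor lies in both classes. Its squared error, in either norm, is at most $4k^2$ and vanishes on $\{s\ge\delta\}$. It remains to bound $\nu\{s<\delta\}$ for an arbitrary admissible $\nu$.

Let $(\xi,\xi')$ be an optimal coupling of $\mu$ and $\nu$. If $p=\infty$ or $\varepsilon=0$, then $d(\xi,\xi')\le\tau$ almost surely. Otherwise Markov's inequality gives $\mathbb P\{d(\xi,\xi')>\tau\}\le(\varepsilon/\tau)^p=\tau^r$. Since $s$ is $1$-Lipschitz, Lemma 6 yields

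$$
\nu\{s<\delta\}\le\mu\{s\le\delta+\tau\}+\tau^r\lesssim(L^{-1}+\tau)^r.
$$

For finite $M$ we also have $\nu\{s<\delta\}\le M\mu\{s\le\delta\}\lesssim ML^{-r}$. The smaller of these two bounds is (4), which proves (2).

If $m\ge N$, the factor $[P,0]$ is exact, and it lies in $\mathcal W_=(\sqrt2)$ by (1). Its risk is zero under every law. $\square$

*Proof of Theorem 1.* Both nominal rates are the case $\varepsilon=0$ of Theorem 2. Lemma 4 gives $\max_Xh_W\ge1$ for $k\le m<N$. For $m<k$, the rank of $WW^\top$ is too small for $W$ to be exact. For $m\ge N$, use $[P,0]$ as above. $\square$
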